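\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cM}{\mathcal{M}}

\title{An elementary solution, for small fuel levels, to a problem of singular control with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Moriarty's (2015) theorem on the finite-fuel control problem with discretionary stopping of Karatzas, Ocone, Wang and Zervos (2000). The theorem identifies the value function and an optimal policy when the running cost parameter lies in an intermediate range, here $\lambda\in[\lambda^\dagger,\alpha\delta)$, and the fuel level is below a threshold. Our threshold is no smaller than the original one. We fix the right-hand free boundary and treat the fuel level as an unknown. The fuel level can then be eliminated, and smooth fit becomes one strictly monotone scalar equation. The proof uses only calculus, It\^o's formula and the strong Markov property.
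\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ be a Brownian motion started at $x$, and for each $c>0$ consider the stopping problem
\begin{equation}\label{eq:os}
\tilde V(x;c):=\inf_{\tau}\EE\left[\int_0^\tau e^{-\alpha t}\lambda X_t^2\,dt
+e^{-\alpha\tau}\min\bigl\{\delta X_\tau^2,\;c+Q(X_\tau-c;0)\bigr\}1_{\{\tau<\infty\}}\right].
\end{equation}
Here $Q(x;c)$ is the value function of the finite-fuel problem of Karatzas, Ocone, Wang and Zervos \cite{KOWZ}, which we call the \emph{control problem}. Problem \eqref{eq:os} is what remains of it when the fuel $c$ may only be spent all at once, in a jump to the left. The control problem was solved in \cite{KOWZ} for $\lambda$ outside an interval $(\lambda^*,\alpha\delta)$. For $\lambda$ in a subinterval $(\lambda^\dagger,\alpha\delta)$, Moriarty \cite{M} proved that $Q=\tilde V$ when $x\ge0$ and $c$ is below a threshold, and he described the two free boundaries. Moriarty and Rodosthenous \cite{MR} later treated all $\lambda\in(\lambda^*,\alpha\delta)$ and all fuel levels. Our purpose is a simpler proof of the theorem of \cite{M}. Apart from the endpoint $\lambda=\lambda^\dagger$, we do not address the extensions in \cite{MR}.

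Both \cite{M} and \cite{MR} fix $c$ and obtain the boundaries from a common tangent to two transformed obstacles, by the method of Dynkin \cite{Dy} and Dayanik and Karatzas \cite{DK}. In \cite{M} further arguments are then needed to keep the left boundary away from the origin, to find the limits of the boundaries as $c\to0$, to decide which branch of the obstacle is touched, and to compare the left boundary with $\frac1{2\delta}$. We fix the \emph{right boundary} instead. One smooth fit condition then gives $c$ explicitly, and the other becomes a monotone equation for the left boundary. The properties of the boundaries are read off from this equation and its derivative, so that no change of scale, convex minorant or general theory of optimal stopping is required.

The form of the solution is due to \cite{M}. The variational inequalities, the solution without fuel, and the auxiliary function $q$ below, together with the use of its sign, go back to \cite{KOWZ}. We write $q$ as a Wronskian, in the manner of Sturm's comparison argument, which reduces the gradient constraint to the monotonicity of a ratio. The smoothing used in the last step is a standard device in singular control (see, for example, \cite[Chapter VIII]{FS}). No result of \cite{KOWZ}, \cite{M} or \cite{MR} is assumed.

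\subsection{The solution in outline}

Suppose that $\lambda\in[\lambda^\dagger,\alpha\delta)$, that $x\geq0$, and that $c$ is positive and below the threshold $c_0$ of Proposition \ref{prop:FG}. There are two boundaries $F(c)<G(c)$. It is optimal to stop on $[0,F(c)]$, to wait on $(F(c),G(c))$, and to spend all the fuel on $[G(c),\infty)$. We have $F'<0$ and $G'>1$, and the value function is continuously differentiable across both boundaries. As $c\downarrow0$ they meet at $\frac1{2\delta}$. This point lies strictly below the stopping boundary $f_0$ of the problem without fuel, so the stopping boundary jumps at $c=0$.

Section \ref{sec:back} defines the problem. Sections \ref{sec:curves} and \ref{sec:fuel} introduce the functions from which the solution is assembled. The boundaries are constructed in Section \ref{sec:fb}, and the main result, Theorem \ref{th:main}, is proved in Section \ref{sec:ver}.

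\section{Background}
\label{sec:back}

Let $W$ be a Wiener process with respect to a filtration satisfying the usual conditions, and put $X_t=x+W_t$. A control for the fuel level $c\ge0$ is an adapted right-continuous process $\xi$ with $\xi_{0-}=0$, whose total variation $\check\xi_t$ on $[0,t]$ never exceeds $c$. The position and the remaining fuel are $Y_t=X_t+\xi_t$ and $C_t=c-\check\xi_t$. Given constants $\alpha,\delta,\lambda>0$, a control $\xi$ and a stopping time $\tau$ have cost
\[
J(\xi,\tau)=\EE\left[\int_0^\tau e^{-\alpha t}\lambda Y_t^2\,dt+\int_{[0,\tau]}e^{-\alpha t}\,d\check\xi_t+e^{-\alpha\tau}\delta Y_\tau^2\,1_{\{\tau<\infty\}}\right],
\]
and $Q(x;c)$ is the infimum of $J$ over all such pairs. By symmetry $Q$ is even in $x$.

Suppose that $\lambda<\alpha\delta$ and write
\[
k=\sqrt{2\alpha},\qquad \beta=\delta-\frac\lambda\alpha>0,\qquad a=\frac1{2\delta},\qquad b=\frac\alpha{2\lambda},\qquad \bar g=b+\frac1k .
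\]
Let $f_0$ be the positive root of
\begin{equation}\label{eq:f0}
\beta\Bigl(f_0^2+\frac{2f_0}k\Bigr)=\frac\lambda{\alpha^2}.
\end{equation}
As $\lambda$ runs over $(0,\alpha\delta)$, $f_0$ increases from $0$ to $\infty$ while $b$ decreases, so $f_0=b$ at exactly one value $\lambda^\dagger$. \emph{We assume throughout that $\lambda\in[\lambda^\dagger,\alpha\delta)$}, so that
\begin{equation}\label{eq:range}
a<b\le f_0.
\end{equation}

For a function $u$ of $x$ put
\[
\cM u=\tfrac12u''-\alpha u+\lambda x^2,\qquad\text{and let}\qquad p(x)=\cM(\delta x^2)=\delta-\alpha\beta x^2 .
\]
By \eqref{eq:f0} we have $p(f_0+1/k)=\beta/2$. Hence
\begin{equation}\label{eq:p}
p\ge\beta/2\quad\text{on }[0,f_0+1/k],\text{ and in particular on }[0,\bar g].
\end{equation}

\section{A related family of curves}
\label{sec:curves}

Let $S(t)=k^{-1}\sinh kt$ and $T(t)=S(t)/S'(t)=k^{-1}\tanh kt$. For $f\ge0$, the solution of $\cM v=0$ which has the same value and slope as $\delta x^2$ at $x=f$ is
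\begin{equation}\label{eq:v}
v(x,f)=\frac\lambda\alpha x^2+\frac\lambda{\alpha^2}+\Bigl(\beta f^2-\frac\lambda{\alpha^2}\Bigr)S'(x-f)+2\beta f\,S(x-f).
\end{equation}
The gap $w=\delta x^2-v$ solves $\frac12w_{xx}-\alpha w=p$ with zero value and slope at $x=f$, so
\begin{equation}\label{eq:w}
w(x,f)=2\int_f^xp(y)S(x-y)\,dy,\qquad w_x(x,f)=2\int_f^xp(y)S'(x-y)\,dy .
\end{equation}
Now use \eqref{eq:p}, the bound $S'\ge1$ and the fact that $T$ is strictly increasing. For $0\le f<x\le\bar g$ we obtain
\begin{gather}
0<w<T(x-f)\,w_x,\qquad w_x\ge\beta(x-f),\qquad w_{xx}=2p+2\alpha w>0,\label{eq:s1}\\
w_f=-2p(f)S(x-f)<0,\qquad w_{xf}=w_f/T(x-f)<0.\label{eq:s2}
\end{gather}

\section{Costs without fuel and after a jump}
\label{sec:fuel}

The value function without fuel will turn out to be
\begin{equation}\label{eq:V0}
V_0(x)=\begin{cases}\delta x^2,&|x|\le f_0,\\[2pt]
\dfrac\lambda\alpha x^2+\dfrac\lambda{\alpha^2}-\dfrac{2\beta f_0}k\,e^{-k(|x|-f_0)},&|x|>f_0.\end{cases}
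\end{equation}
This function is $C^1$ by \eqref{eq:f0}, and $0\le V_0'(x)\le2\delta x$ for $x\ge0$. Also $\cM V_0=p>0$ for $|x|<f_0$, while $\cM V_0=0$ for $|x|>f_0$.

For $c>0$ put $x_c=a+c/2$ and define the $C^1$ function
\begin{equation}\label{eq:r}
r_c(x)=\begin{cases}c+\delta(x-c)^2=\delta x^2-2\delta c(x-x_c),&x\le f_0+c,\\ c+V_0(x-c),&x>f_0+c.\end{cases}
\end{equation}
For all $x\ge c$ we have $r_c(x)=c+V_0(x-c)$, which represents the cost of spending all the fuel.

\begin{Lemma}\label{lem:r}
If $c>0$ and $x_c\le\bar g$, then $\cM r_c>0$ on $[x_c,\infty)\setminus\{f_0+c\}$.
\end{Lemma}

\begin{proof}
For $x>c$ with $x\neq f_0+c$,
\[
\cM r_c(x)=(\cM V_0)(x-c)+2\lambda c\,(x-b-c/2).
\]
Since $b\le f_0$, this is positive for $x>f_0+c$ and has a positive left limit at $f_0+c$. On $[x_c,f_0+c)$ the function $\cM r_c(x)=p(x)+2\alpha\delta c(x-x_c)$ is concave, and it is positive at $x_c$ by \eqref{eq:p}. It is therefore positive on the whole interval.
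\end{proof}

\section{Analysis of the free boundaries}
\label{sec:fb}

\subsection{One equation for smooth fit}

The curve $v(\cdot,f)$ has the same value and slope as the parabola $c+\delta(x-c)^2$ at $x=g$ if and only if
\begin{equation}\label{eq:fit}
w_x(g,f)=2\delta c,\qquad w(g,f)=2\delta c\,(g-a-c/2).
\end{equation}
For $0\le f<g\le\bar g$ the first equation says that $c=a\,w_x(g,f)>0$, and the second then becomes
\begin{equation}\label{eq:key}
\Phi(g,f)=g-a,\qquad\text{where}\quad\Phi:=\frac w{w_x}+\frac a2\,w_x .
\end{equation}

\begin{Lemma}\label{lem:root}
For each $g\in(a,\bar g]$, equation \eqref{eq:key} has exactly one root $f=f(g)$ in $(0,g)$. The functions $f(g)$ and $c(g):=a\,w_x(g,f(g))$ are smooth, and they tend to $a$ and $0$ respectively as $g\downarrow a$.
\end{Lemma}

\begin{proof}
By \eqref{eq:s1} and \eqref{eq:s2},
\[
\Phi_f=w_{xf}\left(\frac{T(g-f)\,w_x-w}{w_x^2}+\frac a2\right)<0,
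\]
and $0<\Phi<T(g-f)+\frac a2w_x\to0$ as $f\uparrow g$. At $f=0$ we have $v(g,0)=\frac\lambda{\alpha^2}(1+\alpha g^2-\cosh kg)<0$, that is, $w>\delta g^2$. The inequality of the arithmetic and geometric means then gives $\Phi(g,0)\ge\sqrt{2aw}>g$. So there is exactly one root, and it is smooth in $g$ by the implicit function theorem. Finally \eqref{eq:s1} and \eqref{eq:key} give $0<a\beta(g-f)\le c<2(g-a)$, which proves the limits.
\end{proof}

\subsection{Slopes of the boundaries}

We shall use the Wronskian of $v_x-1$ and $S(\cdot-f)$. By \eqref{eq:v} and the identity $(S')^2-k^2S^2=1$, it is
\begin{align}
q(x,f)&:=v_{xx}\,S(x-f)-(v_x-1)\,S'(x-f)\label{eq:qdef}\\
&\phantom{:}=\frac1b\bigl[S(x-f)-(x-b)S'(x-f)\bigr]-2\beta f.\nonumber
\end{align}
(The function called $q$ in \cite{KOWZ} and \cite{M} is $e^{kf}$ times this one.) The last expression and the inequality $kS<S'$ show that, for $f\geq0$,
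\begin{equation}\label{eq:q}
q(f,f)=1-2\delta f,\qquad q_x(x,f)=4\lambda(b-x)S(x-f),\qquad q(\bar g,f)<0 .
\end{equation}

\begin{Proposition}\label{prop:FG}
There exist $c_0\in(0,\infty)$ and $F,G\in C[0,c_0]\cap C^\infty(0,c_0]$, with $F(0)=G(0)=a$ and $G\le\bar g$, such that:
\begin{enumerate}
\item For $c\in(0,c_0)$ the pair $(f,g)=(F(c),G(c))$ solves \eqref{eq:fit}, and
\[
F'(c)<0,\qquad G'(c)>1,\qquad 0<F(c)<a,\qquad a+c<G(c)<f_0+c .
\]
\item Either $G'(c_0)=1$ or $G(c_0)=f_0+c_0$.
\item For $c\in(0,c_0)$, $(F(c),G(c))$ is the only pair $(f,g)$ with $0<f<x_c<g$ such that $v(\cdot,f)$ and $r_c$ have the same value and slope at $g$.
\end{enumerate}
\end{Proposition}

\begin{proof}
1 and 2. We work along the curve of Lemma \ref{lem:root}, evaluating $v$, $w$ and their derivatives at $(g,f(g))$, and $S$ and $T$ at $d:=g-f(g)$. By \eqref{eq:key} and \eqref{eq:s1},
\begin{equation}\label{eq:eta}
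\eta:=g-a-c=\frac w{w_x}-\frac a2\,w_x<T .
\end{equation}
Differentiating \eqref{eq:fit} with respect to $g$, denoted by a dot, gives
\[
w_{xx}+w_{xf}\dot f=2\delta\dot c,\qquad w_f\dot f=2\delta\eta\,\dot c .
\]
Since $w_{xf}=w_f/T$, it follows that $w_{xx}=2\delta(1-\eta/T)\,\dot c$, so $\dot c>0$. Thus $g\mapsto c(g)$ has a smooth inverse $G$ on $(0,c(\bar g)]$. Put $F=f\circ G>0$. By Lemma \ref{lem:root} both functions extend continuously to $c=0$ with value $a$, and we have
\begin{equation}\label{eq:slopes}
F'=\frac{2\delta\eta}{w_f},\qquad G'=\frac{2\delta}{w_{xx}}\Bigl(1-\frac\eta T\Bigr).
\end{equation}
Substituting $v_x-1=2\delta\eta$ and $v_{xx}=2\delta-w_{xx}$ in \eqref{eq:qdef} now gives
\begin{equation}\label{eq:qG}
q(G,F)=S\,w_{xx}\,(G'-1).
\end{equation}

Consider the two ends of the curve. At $c=c(\bar g)$ we have $G'<1$, by \eqref{eq:q} and \eqref{eq:qG}. As $c\downarrow0$ we have $d\to0$ and $T\sim d$, and \eqref{eq:w} gives $w\sim p(a)d^2$, $w_x\sim2p(a)d$ and $w_{xx}\to2p(a)$. Hence $\eta/T\to\frac12-a\,p(a)$ by \eqref{eq:eta}, and since $0<p(a)<\delta$,
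\[
G'(0+)=\frac12+\frac\delta{2p(a)}>1 .
\]
As $G(0)=a<f_0$, there is therefore a smallest $c_0>0$ at which $G'(c_0)=1$ or $G(c_0)=f_0+c_0$. On $(0,c_0)$ we have $G'>1$ and $G<f_0+c$. The first of these inequalities gives $\eta=G-a-c>0$. Then $F'<0$ by \eqref{eq:slopes} and \eqref{eq:s2}, and so $F<a$.

3. By part 1, $(F(c),G(c))$ is such a pair and $x_c<\bar g$. For any such pair $(f,g)$, variation of constants and Lemma \ref{lem:r} give
\[
r_c(x)-v(x,f)=2\int_g^x\cM r_c(y)\,S(x-y)\,dy>0\qquad\text{for }x\ge x_c,\ x\ne g.
\]
In particular $f$ determines $g$. Moreover $v_f=2p(f)S(x-f)>0$ for $0<f<x_c<x$. Two pairs with $f_1<f_2$ would thus satisfy $v(g_1,f_2)>v(g_1,f_1)=r_c(g_1)$, contrary to the last display.
\end{proof}

\section{Verification}
\label{sec:ver}

Define $V$ on $\R\times[0,c_0)$ to be even in $x$, with
\begin{equation}\label{eq:V}
V(x,c)=\begin{cases}\delta x^2,&0\le x\le F(c),\\ v(x,F(c)),&F(c)<x<G(c),\\ c+V_0(x-c),&x\ge G(c).\end{cases}
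\end{equation}
Since $F(0)=G(0)=a<f_0$, we have $V(\cdot,0)=V_0$. The corresponding policy is as follows.
\begin{enumerate}
\item[a)] With no fuel, stop as soon as the position lies in $[-f_0,f_0]$.
\item[b)] With fuel $c\in(0,c_0)$ and $x\ge0$, wait until $\tau^*=\inf\{t\ge0:X_t\notin(F(c),G(c))\}$. If $X_{\tau^*}\le F(c)$, stop. Otherwise spend all the fuel to jump to $X_{\tau^*}-c$, and then follow a). For $x<0$ use the mirror image of this rule.
\end{enumerate}

\begin{Lemma}\label{lem:vi}
The function $V$ is $C^1$ on $\R\times[0,c_0)$. For $c\in(0,c_0)$ the function $V_x(\cdot,c)$ is Lipschitz, and
\begin{enumerate}
\item $0\le V_x\le2\delta x$ for $x\ge0$, and consequently $0\le V\le\delta x^2$ on $\R$;
\item $\cM V\ge0$ for $|x|\notin\{F(c),G(c),f_0+c\}$;
\item $|V_x|+V_c\le1$, with strict inequality for $F(c)<|x|<G(c)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to take $x\ge0$. Write $F=F(c)$, $G=G(c)$ and $\eta=G-a-c$. By \eqref{eq:fit} and the bounds $0<G-c<f_0$, the pieces of $V$ and of $V_x$ agree at $F$ and at $G$. For $F<x<G$, \eqref{eq:s2} and \eqref{eq:slopes} give
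\begin{equation}\label{eq:Vc}
V_c(x,c)=-w_f(x,F)\,F'=-2\delta\eta\,\frac{S(x-F)}{S(G-F)} .
\end{equation}
This equals $0$ at $F$ and $-2\delta\eta=1-V_0'(G-c)$ at $G$, so the pieces of $V_c$ agree as well. As $c\downarrow0$ the middle region shrinks to the point $(a,0)$, where all three pieces have limiting value $\delta a^2$ and limiting gradient $(1,0)$. Hence $V$ is $C^1$. For fixed $c$, $V_{xx}$ is bounded on each piece, so $V_x(\cdot,c)$ is Lipschitz.

1. On the two outer pieces this follows from the formulae and the bounds on $V_0'$. On $[F,G]$ we have $v_x=2\delta x-w_x\le2\delta x$. Further, $u=v_x(\cdot,F)$ is positive at $F$ and $G$ and satisfies $\frac12u''=\alpha u-2\lambda x$, which rules out a negative interior minimum.

2. Use \eqref{eq:p} on $[0,F)$, the equation $\cM v=0$ on $(F,G)$, and Lemma \ref{lem:r} on $(G,\infty)$.

3. By part 1, $|V_x|=V_x$. The sum $V_x+V_c$ equals $2\delta x<1$ on $[0,F]$ and equals $1$ on $[G,\infty)$. On $(F,G]$ put $N(x)=(v_x(x,F)-1)/S(x-F)$. Since $v_x(G,F)-1=2\delta\eta$, equations \eqref{eq:Vc} and \eqref{eq:qdef} read
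\[
V_x+V_c-1=S(x-F)\bigl(N(x)-N(G)\bigr),\qquad N'(x)=\frac{q(x,F)}{S(x-F)^2}.
\]
By \eqref{eq:q}, $q(\cdot,F)$ increases on $[F,b]$ and decreases afterwards, so its minimum over $[F,G]$ is attained at an endpoint. It is positive at $F$ because $F<a$, and positive at $G$ by \eqref{eq:qG}. Thus $N$ is strictly increasing, as required.
\end{proof}

\begin{Theorem}\label{th:main}
Let $\lambda\in[\lambda^\dagger,\alpha\delta)$, and let $c_0$, $F$ and $G$ be as in Proposition \ref{prop:FG}.
\begin{enumerate}
\item For all $x\in\R$ and $c\in[0,c_0)$ we have $Q(x;c)=V(x,c)$, and the policy \textup{a), b)} is optimal. In particular $Q$ is continuously differentiable on $\R\times[0,c_0)$.
\item For $x\ge0$ and $c\in(0,c_0)$ we also have $\tilde V(x;c)=V(x,c)$. The time $\tau^*$ is optimal in \eqref{eq:os}, and the stopping region of that problem meets $[0,\infty)$ in $[0,F(c)]\cup[G(c),\infty)$.
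\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Fix $c\in[0,c_0)$ and $0<\varepsilon<c_0-c$. Let $\varphi$ be a smooth probability density with compact support in $(-1,1)\times(0,1)$, even in its first variable, and put
\[
U(y,z)=\iint V(y+\varepsilon s,z+\varepsilon t)\,\varphi(s,t)\,ds\,dt-\delta\varepsilon^2 .
\]
This function is smooth on a neighbourhood of $\R\times[0,c]$. By the regularity in Lemma \ref{lem:vi}, its derivatives $U_x$, $U_c$ and $U_{xx}$ are the averages of those of $V$, and $U_x$ grows at most linearly. Averaging increases $x^2$ by at most $\varepsilon^2$, and $\lambda<\alpha\delta$, so the lemma gives
\begin{equation}\label{eq:U}
U\le\delta x^2,\qquad \cM U\ge0,\qquad |U_x|+U_c\le1\qquad\text{on }\R\times[0,c].
\end{equation}

Take any control $\xi$ and stopping time $\tau$, and apply It\^o's formula for semimartingales with jumps \cite[Chapter II]{P} to $e^{-\alpha t}U(Y_t,C_t)$, from time $0-$ to $\theta=\tau\wedge n$. The stochastic integral has mean zero because $|Y_t|\le|x|+c+|W_t|$. By the last inequality in \eqref{eq:U}, the continuous part of the control contributes, before discounting,
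\[
U_x\,d\xi^{\mathrm{cont}}-U_c\,d\check\xi^{\mathrm{cont}}\ge-d\check\xi^{\mathrm{cont}} .
\]
A jump moves the state by $(\Delta\xi,-|\Delta\xi|)$. Integrating the same inequality along this segment shows that the jump of $U$ is at least $-|\Delta\xi|=-\Delta\check\xi$. Using also the first two inequalities in \eqref{eq:U}, we obtain
\begin{align*}
U(x,c)&\le\EE\left[\int_0^\theta e^{-\alpha t}\lambda Y_t^2\,dt+\int_{[0,\theta]}e^{-\alpha t}\,d\check\xi_t+e^{-\alpha\theta}\delta Y_\theta^2\right]\\
&\le J(\xi,\tau)+\delta e^{-\alpha n}\,\EE Y_n^2 .
\end{align*}
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $V(x,c)\le Q(x;c)$.

\emph{Attainment.} We have $\cM V_0=0$ outside $[-f_0,f_0]$, and $V_0$ has quadratic growth. It\^o's formula therefore shows that policy a) costs $V_0(x)$. Hence $Q(\cdot;0)=V_0$.

Now let $c\in(0,c_0)$ and, by symmetry, $x\ge0$. Integrating $V_x+V_c\le1$ along the segment from $(x-c,0)$ to $(x,c)$, and using part 1 of Lemma \ref{lem:vi}, we find that
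\begin{equation}\label{eq:obst}
V(x,c)\le\min\{\delta x^2,\;c+V_0(x-c)\}.
\end{equation}
By \eqref{eq:V} equality holds on $[0,F(c)]\cup[G(c),\infty)$. On $(F(c),G(c))$ the inequality is strict, since there $w>0$ and $V_x+V_c<1$. As $\cM V=0$ on this bounded interval, It\^o's formula shows that the expectation in \eqref{eq:os} equals $V(x,c)$ when $\tau=\tau^*$.

For any $\tau$, the strong Markov property shows that the expectation in \eqref{eq:os} is the cost of an admissible policy: wait until $\tau$, and then either stop, or jump by $-c$ and follow a), whichever is cheaper. For $\tau=\tau^*$ this is policy b), by the cases of equality in \eqref{eq:obst}. Therefore
\[
V(x,c)\le Q(x;c)\le\tilde V(x;c)\le V(x,c),
\]
and both parts follow.
\end{proof}

\begin{Remark}
Proposition \ref{prop:FG} and Theorem \ref{th:main} contain the theorem of \cite{M} over its whole range of fuel levels. By part 3 of the proposition, our boundaries are those of \cite[Proposition 5.6]{M}. The threshold in \cite[Section 6]{M} is the smaller of an auxiliary constant $c_1$ and the first level at which $G'(c)\le1$ or $G(c)\ge f_0+c$. By part 2 it cannot exceed our $c_0$.

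The geometric description in \cite{M} is also recovered. Regard $e^{kx}\bigl(u-\frac\lambda\alpha x^2-\frac\lambda{\alpha^2}\bigr)$ as a function of $y=e^{2kx}$; its second derivative has the sign of $\cM u$. For $u=V(\cdot,c)$ this is a convex $C^1$ function on $[1,\infty)$. It is non-positive, because never acting or stopping costs $\frac\lambda\alpha x^2+\frac\lambda{\alpha^2}$. By \eqref{eq:obst} it lies below the transformed obstacle, and the two coincide except on one bounded interval, where it is affine. It is therefore the greatest non-positive convex minorant of that obstacle.
\end{Remark}

\end{document}
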